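# CELLBOOST: BINARY CONSTRAINTS CAN REPLACE LABELS IN DISTRIBUTION-FREE STATISTICAL-QUERY LEARNING AT A COST SUBEXPONENTIAL IN THE NUMBER OF CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained clustering replaces class labels by judgments on random pairs. We ask what this costs in computation. Suppose that a statistical-query algorithm learns a family of $K$-way clusterings from labels under every data distribution. Let $N$ bound its running time, its inverse tolerance, $K$, and the inverse target error. We introduce *CellBoost*, which recovers the same clusterings from independent binary constraints in time $N^{O(\sqrt K\log^2K)}$. A second version runs in time $K^{O(K)}N^{O(1)}$. It also accepts noisy, uncalibrated grades whose unknown table of means has smallest eigenvalue at least $1/N$. Both bounds cover clusters of integer points with disjoint convex hulls, with no margin assumption. When pairs are accessed by statistical queries, the dependence on $K$ cannot be polynomial for all such families, and a quasi-polynomial bound would imply the log-rank conjecture.

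## 1 INTRODUCTION

Deep constrained clustering fits a representation to judgments on a sparse random set of pairs. When constraints are far fewer than instances, most constrained pairs share no endpoint. The learner therefore cannot compare new instances with fixed representatives of the clusters. It must generalize from what are essentially independent pairs.

Graded DualPair (GDP; Anonymous, 2027) divides this task between a Local representation, which fits pairwise relations, and a Global head, which assigns instances to prototypes. Its recovery theorem assumes an accurate fit, decisive assignments, and constraints that connect every cluster. It leaves open whether a correct partition can be computed efficiently from independent pairs, even when a linear head would be easy to train from labels.

The obstacle is a rotation. Pairs reveal inner products between estimated membership vectors, but not the coordinate axes that correspond to clusters. A label-based learner needs those axes to high precision. Discretizing the membership simplex to that precision gives a polynomial whose degree grows linearly with $K$.

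We show that much less is needed. It suffices to find one region of the data, called a *cell*, on which two estimated memberships are constant up to a fixed relative error. Polynomials of logarithmic degree remove the remaining error. Finding a cell resembles finding a large monochromatic rectangle in a low-rank matrix, and this connection gives both our upper and lower bounds.

Our contributions are:

- (i) for every family with a distribution-free statistical-query learner of complexity $N$, an $N^{O(\sqrt K\log^2K)}$-time learner from binary constraints;
- (ii) for the same families, a $K^{O(K)}N^{O(1)}$-time learner from graded constraints with an unknown mean table $B\succeq I/N$;
- (iii) margin-free recovery of convex clusters of integer points, and recovery of an unknown hierarchy whose leaves are learnable and not too small and whose mean grades are separated;
- (iv) a reduction from Boolean matrices which shows that, for statistical queries to pairs, the general cost is superpolynomial and a quasi-polynomial bound would imply the log-rank conjecture.

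## 2 RELATED WORK

**Learning from pairs.** A must-link pair gives two conditionally independent views of one label. For two classes, Blum & Mitchell (1998) reduce such data to learning with noise, given a weak predictor, and Balcan & Blum (2010) learn linear separators under any distribution. These are the closest algorithmic results. For many classes, Hsu et al. (2019) give a pairwise likelihood, while Nguyen et al. (2023) and Ritchie et al. (2020) prove identifiability and consistency. We know of no published bound comparable to (i) or (ii), even for linear heads.

**Boosting and calibration.** Statistical queries are due to Kearns (1998). Running a learner on uninformative labels to extract weak predictors is a standard device in their analysis (Szörényi, 2009). Applying a weak learner within regions of nearly constant prediction is the idea of branching-program boosting (Mansour & McAllester, 2002). Our loop resembles low-degree multicalibration (Gopalan et al., 2022), which assumes labels.

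**Low-rank matrices.** Lovett (2016) finds monochromatic rectangles of density $\exp(-\widetilde O(\sqrt r))$ in Boolean matrices of rank $r$, and Rothvoß (2014) does so with random halfspaces. Barak et al. (2017) develop an algorithmic counterpart that concentrates a scalar by reweighting. Our Gaussian cells adapt these ideas. Here the entries are real, the relevant rows are hidden, and two of them must be concentrated at nonzero values simultaneously. The lower bound uses the counting argument of Blum et al. (1994), a function studied by O'Donnell et al. (2014), and the density-restoring argument of Göös et al. (2016).

## 3 PROBLEM FORMULATION

**Graded pairs.** Let $D$ be an arbitrary distribution on $\mathcal X$, and let $c:\mathcal X\to[K]$ belong to a family $\mathcal C$, with $K\ge2$. We observe independent triples $(x,x',g)$. The instances $x,x'$ are independent draws from $D$, and $g\in[-1,1]$ satisfies

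$$\mathbb E[g\mid x,x']=B_{c(x),c(x')},\qquad B\succeq\lambda I. \tag{1}$$

The symmetric table $B$ is unknown, and the lower bound $\lambda>0$ is known. Binary constraints have $B=I$. The error of $\hat c:\mathcal X\to[K]$ is the minimum of $\Pr[\pi(\hat c(x))\ne c(x)]$ over permutations $\pi$. We seek error at most $\epsilon$.

**Hierarchy-induced grades.** Suppose the clusters are the leaves of an $L$-level hierarchy, and a pair whose deepest shared level is $\ell$ has mean grade $\beta_\ell$, where $0\le\beta_0\le\dots\le\beta_L$. As in Proposition 5.3 of Anonymous (2027), $B$ is a nonnegative combination of co-membership matrices. The identity has coefficient $\beta_L-\beta_{L-1}$, so (1) holds when this gap is at least $\lambda$.

**Learning from labels.** A statistical query is a function $\phi:\mathcal X\times[K]\to[-1,1]$. Its answer is the mean of $\phi(x,c(x))$ up to a tolerance $\tau\le1/4$. We assume only that any two clusters can be weakly separated.

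**Assumption (L).** There is a statistical-query algorithm $\mathcal A$ with the following property. For every $c\in\mathcal C$, every distribution supported on two named clusters of $c$, and all valid answers, it outputs with probability at least $2/3$ a predictor of $c$ with error at most $1/3$.

Throughout, $N$ is a known upper bound on $K$, $1/\tau$, $1/\lambda$, $1/\epsilon$, the running time of $\mathcal A$, and the time to evaluate its queries and output. We take $N$ larger than an absolute constant and count real arithmetic operations. We write $\mu(f)$ for the integral of $f$ under $\mu$.

## 4 CELLBOOST

CellBoost maintains a Local representation $z$ from $\mathcal X$ to the unit ball of $\mathbb R^K$, starting from $z=0$. Set $\kappa=N^{-6}$ and $\theta=\kappa/(6N^2)$. Fix an odd integer $m=\Theta(\log N)$ with $m\ge\log(4K)$ and $16\cdot2^{-m}\le\tau/20$.

### 4.1 LOCAL RELATION FITTING

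Given features $\Phi:\mathcal X\to[-1,1]^n$, estimate

$$\Sigma=\mathbb E[\Phi\Phi^\top],\qquad G=\mathbb E[g\,\Phi(x)\Phi(x')^\top].$$

Let $\hat\Sigma$ be the first estimate. Let $\hat M^\top\hat M$, with $\hat M\in\mathbb R^{K\times n}$, be the Frobenius-nearest positive semidefinite matrix of rank at most $K$ to the second. Minimize

$$\operatorname{tr}(A\hat\Sigma A^\top)-2\langle A,\hat M\rangle\quad\text{over }\|A\|_F\le2\sqrt K. \tag{2}$$

The new representation is the projection of $A\Phi(x)$ onto the unit ball. This is the only step that uses grades.

### 4.2 FEATURES WITHIN A CELL

A *cell* is a pair of functions of $z(x)$: a weight $\omega\in[0,1]$ and a chart $y\in[-1,1]^{K+1}$. Its *mass* is $D(\omega)$, and its *law* is $\nu=\omega D/D(\omega)$.

For each pair of labels $j\ne k$, run $\mathcal A$ for at most $N$ steps. Answer each query $\phi$ by a sample estimate, accurate to $\tau/2$, of

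$$\tfrac12\,\nu\big(\phi(\cdot,j)+\phi(\cdot,k)\big).$$

This needs no labels. Let $\mathcal L$ contain the constant $1$, all resulting functions $\phi(\cdot,j)$ and $\phi(\cdot,k)$, and $\mathbf 1[h=j]$ for each output $h$. The *features of the cell* are the products $\omega fP(y)$, where $f\in\mathcal L$ and $P$ is a monomial of degree less than $m$.

### 4.3 DRAWING CELLS

All balls below are taken in the representation $z$.

**Hull cells.** Start from $W=\mathcal X$ and choose $i$ uniformly from $\{0,\dots,K\}$. Repeat $i$ times: draw a point from $D|_W$ and delete its ball of radius $4K\theta$. Then draw $K+1$ points from $D|_W$, with representations $z_0,\dots,z_K$. Set $\omega=1$ if

$$(z,1)=\sum_{t=0}^K y_t\,(z_t,1)\quad\text{for some }y\in[-1,1]^{K+1},$$

and use one such $y$ as the chart. Elsewhere set $\omega=0$ and $y=0$.

**Gaussian cells.** For large absolute constants $C_1,C_2$, put

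$$H=48\sqrt K,\quad T=C_1m\log^2(2K),\quad \gamma=\sqrt{TH},\quad \zeta=N^{-C_2}e^{-2\gamma^2}.$$

Choose a random power of two $R\in[\theta/(2N),1]$, and draw a point with representation $z_0$. A fair coin chooses $W$ to be either

- the ball of radius $R/2$ about $z_0$; or
- the ball of radius $6R$ about $z_0$, minus the balls of radius $R/2$ about $\lfloor1/(4\zeta)\rfloor$ further draws.

With $\bar y=(z-z_0)/(6R)$ and $\xi\sim\mathcal N(0,I_K)$, set

$$\omega=\mathbf 1_W\,\mathbf 1[\langle\xi,\bar y\rangle\le3\gamma]\,\exp\big(\gamma\langle\xi,\bar y\rangle-\tfrac12\gamma^2\|\bar y\|^2-3\gamma^2\big). \tag{3}$$

The chart is $(1,\bar y)$ on $W$ and zero elsewhere.

### 4.4 GLOBAL PARTITION FORMATION

Each round draws many cells of one kind and refits $z$ on their features together with $(1,z)$. Conditional samples are drawn by rejection, and a cell is discarded if this exceeds a time limit. Appendix A.6 sets these limits and the numbers of cells and rounds.

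After the last round, draw $\lceil(2K/\epsilon)\log(100K)\rceil$ points. Keep a maximal subset of their representations with mutual distances greater than $\sqrt\lambda/2$. Assign each instance to the nearest of these prototypes.

## 5 THEORETICAL ANALYSIS

**Progress on the relation.** Let $v_1,\dots,v_K\in\mathbb R^K$ have Gram matrix $B$, and put $\psi(x)=v_{c(x)}$. Then $\|\psi\|\le1$. Define

$$\mathcal E(z)=\min_{O\text{ orthogonal}}\mathbb E\|O\psi-z\|^2.$$

When analyzing a round, we rotate the $v_k$ so that $O=I$ attains the minimum. Their dual basis $u_1,\dots,u_K$ satisfies $\|u_k\|\le\lambda^{-1/2}$. The *estimated memberships* are $q_k=\langle u_k,z\rangle$, which may be negative and are unknown to the algorithm. Note that

$$\langle u_k,\psi-z\rangle=\mathbf 1[c=k]-q_k,\qquad \|z-z'\|\le\|q-q'\|_1\le N\|z-z'\|. \tag{4}$$

**Lemma 5.1 (Fitting without labels).** *For $\delta,\delta'>0$, the step in Section 4.1 can be run with $\operatorname{poly}(n,K,1/\delta,\log(1/\delta'))$ pairs and operations so that, with probability $1-\delta'$, its output $z'$ satisfies*

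$$\mathcal E(z')\le\min_{\|A\|_F\le2\sqrt K}\mathbb E\|\psi-A\Phi\|^2+\delta.$$

Appendix A.1 gives the proof. We say that features $\Phi$ contain an *$S$-correction* if $\mathbb E\langle\psi-z,A\Phi\rangle\ge1/S$ for some matrix $A$ whose column norms sum to at most $S$.

A cell is *$\Lambda$-good* if its mass is at least $1/\Lambda$ and two distinct labels $l$ each admit $a_l\in\mathbb R$ and $\alpha_l\in\mathbb R^{K+1}$ with

$$|a_l|\ge1/\Lambda,\qquad \|\alpha_l\|_1^m\le\Lambda,$$

$$1-q_l/a_l=\langle\alpha_l,y\rangle\ \text{ on }\{\omega>0\},\qquad \nu\big(|1-q_l/a_l|^m\big)\le\tau/20. \tag{5}$$

**Lemma 5.2 (A good cell exposes an error).** *Under (L), the features of a $\Lambda$-good cell contain a $(\Lambda N)^{O(1)}$-correction with probability at least $1/2$.*

Appendix A.2 proves this. If there were no correction, reweighting by $1/q_l$ would make two different clusters look like the same distribution, contradicting (L).

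**Existence of good cells.** Let $\Delta(x)=\min_k\|q(x)-e_k\|_1$. Call $z$ *unsettled* if

$$\Pr[\Delta>\kappa]>\kappa\quad\text{and}\quad\Pr\Big[\big|1-\textstyle\sum_kq_k\big|>\theta\Big]\le\theta^2.$$

**Lemma 5.3 (Inaccurate representations).** *If $\mathcal E(z)>25\kappa$, then either $(1,z)$ contains an $N^{O(1)}$-correction or $z$ is unsettled.*

**Proposition 5.4 (Guessing a cell).** *Let $z$ be unsettled. A drawn cell is $\Lambda$-good with probability at least $1/\Lambda$ in each of the following cases:*

1. *hull cells, with $\Lambda=(K\log N)^{O(K)}N^{O(1)}$;*
2. *Gaussian cells, if $B$ is diagonal, with $\Lambda=N^{O(\sqrt K\log^2K)}$.*

Appendices A.3–A.5 prove these statements. They yield the main result.

**Theorem 5.5 (Pairs replace labels).** *Assume (1) and (L). For every $D$ and every $c\in\mathcal C$, CellBoost outputs a clustering of error at most $\epsilon$ with probability at least $0.9$. Its number of pairs, running time, and output evaluation time are at most*

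$$K^{O(K)}N^{O(1)}\quad\text{with hull cells},$$

$$N^{O(\sqrt K\log^2K)}\quad\text{with Gaussian cells, if }B\text{ is diagonal}.$$

Appendix A.6 gives the proof. The first bound is polynomial in $N$ whenever $K=O(\log N/\log\log N)$. The second is $\exp(\widetilde O(\sqrt K))$ when $N$ is polynomial in $K$.

**Corollary 5.6 (Linear heads and hierarchies).**

1. *Suppose the clusters lie in $\{-2^b,\dots,2^b\}^d$ and have pairwise disjoint convex hulls. Then Theorem 5.5 holds with $N=\operatorname{poly}(d,b,K,1/\lambda,1/\epsilon)$. This includes every argmax of $K$ affine scores, with ties broken by index.*
2. *Suppose the grades are hierarchy-induced, consecutive mean grades differ by at least $\lambda$, and every leaf has mass at least $\epsilon$. If the leaves satisfy (L), then the nested partitions can be recovered with probability at least $0.9$ in time $K^{O(K)}N^{O(1)}$, each with error at most $\epsilon$. For noiseless grades, time $N^{O(\sqrt K\log^2K)}$ also suffices.*

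Appendix A.7 proves the corollary. The depth, the tree and the grade values need not be known, and the coarse clusters need not be learnable on their own.

**Limits of the reduction.** A *pair query* returns the mean of a function $\phi(x,x',g)\in[-1,1]$ up to a tolerance. CellBoost needs only pair queries and unlabeled samples. If computation is not counted, $N$ need only bound the number of queries made by $\mathcal A$ in place of its time. The next result concerns this query cost.

**Theorem 5.7 (Hard families from low-rank matrices).** *There is an absolute constant $C$ with the following property. Let a $\pm1$ matrix have rank $r\ge2$, and let every constant submatrix occupy at most a fraction $\delta\le r^{-C}$ of its entries. Then there is a family on a finite domain, with $K=4r^2$, such that:*

1. *it is learnable from labels to error $1/3$, under every distribution, with $r^{O(1)}$ statistical queries of tolerance $r^{-O(1)}$;*
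2. *under the uniform distribution, any algorithm that attains error $1/10$ with probability $2/3$, using at most $Q$ pair queries of tolerance $1/Q$ to binary constraints, has $Q\ge\delta^{-1/60}$.*

**Corollary 5.8 (The cost of pairs).** *For infinitely many $K$, some family learnable from labels with query cost $K^{O(1)}$ requires pair-query cost $\exp(\Omega((\log K)^{3/2}))$. If all such families had pair-query cost $\exp((\log K)^{O(1)})$, the log-rank conjecture would hold.*

Appendices A.8 and A.9 give the proofs.

## 6 CONCLUSION

For distribution-free statistical-query learners, pairs can replace labels at the cost of a fixed polynomial and a factor depending only on the number of clusters. With binary constraints and a label-based learner of complexity polynomial in $K$, the cost is subexponential in $K$.

The results have three limitations. The upper and lower bounds do not match. The hard families are constructed for the purpose, so polynomial time for linear heads is neither proved nor excluded. Finally, the subexponential bound requires a diagonal table, and the polynomial exponents are too large for practical use.

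## REFERENCES

Anonymous. GDP: Relation-preserving constrained clustering from graded pairwise supervision. Submission to *ICLR*, 2027.

M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *JACM*, 2010.

B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.

J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 2008.

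M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 2016.

P. Gopalan, M. Kim, M. Singhal, and S. Zhao. Low-degree multicalibration. *COLT*, 2022.

Y.-C. Hsu, Z. Lv, J. Schlosser, P. Odom, and Z. Kira. Multi-class classification without multi-class labels. *ICLR*, 2019.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

S. Lovett. Communication is bounded by root of rank. *JACM*, 2016.

Y. Mansour and D. McAllester. Boosting using branching programs. *JCSS*, 2002.

T. Nguyen, S. Ibrahim, and X. Fu. Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach. *ICML*, 2023.

N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica*, 1995.

R. O'Donnell, X. Sun, L.-Y. Tan, J. Wright, and Y. Zhao. A composition theorem for parity kill number. *CCC*, 2014.

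R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.

A. Ritchie, R. Vandermeulen, and C. Scott. Consistent estimation of identifiable nonparametric mixture models from grouped observations. arXiv:2006.07459, 2020.

T. Rothvoß. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv preprint, 2014.

B. Szörényi. Characterizing statistical query learning: Simplified notions and proofs. *ALT*, 2009.

## A ADDITIONAL THEORETICAL DETAILS

### A.1 PROOF OF LEMMA 5.1

*Proof.* Put $M=\mathbb E[\psi\Phi^\top]$. By (1), $G=M^\top M$. By Hoeffding's inequality, both estimates have Frobenius error at most $\eta$ using $\operatorname{poly}(n,1/\eta,\log(1/\delta'))$ pairs. Hence $\hat G=\hat M^\top\hat M$ satisfies $\|\hat G-G\|_F\le2\eta$.

Write $\|\cdot\|_*$ for the nuclear norm. The inequality of Powers & Størmer (1970) states that $\|\hat G^{1/2}-G^{1/2}\|_F^2\le\|\hat G-G\|_*$ for positive semidefinite matrices. Since $\hat G-G$ has rank at most $2K$,

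$$\min_O\|\hat M-OM\|_F^2=\operatorname{tr}\hat G+\operatorname{tr}G-2\|\hat G^{1/2}G^{1/2}\|_*\le\|\hat G^{1/2}-G^{1/2}\|_F^2\le2\eta\sqrt{2K}.$$

For a minimizing $O$, the convex objective (2) therefore equals $\mathbb E\|O\psi-A\Phi\|^2-\mathbb E\|\psi\|^2$ up to $O(K\sqrt\eta)$, uniformly on its domain. That domain is invariant under $A\mapsto OA$. Projection onto the unit ball cannot increase the distance to $O\psi$. Take $\eta$ to be a small multiple of $(\delta/K)^2$. □

### A.2 PROOF OF LEMMA 5.2

*Proof.* Let $j,k$ be the labels in (5), and put $\eta=\tau/20$. Because $m$ is odd, the polynomial

$$P(t)=\sum_{i<m}(1-t)^i=\frac{1-(1-t)^m}{t}$$

is nonnegative on $\mathbb R$. For $l\in\{j,k\}$ and $|f|\le1$, define

$$\tilde\mu_l(f)=\frac{\nu\big(\mathbf 1[c=l]\,P(q_l/a_l)f\big)}{a_l},\qquad r_l(f)=\frac{\nu\big((\mathbf 1[c=l]-q_l)\,P(q_l/a_l)f\big)}{a_l}.$$

By (5),

$$|\tilde\mu_l(f)-\nu(f)|\le|r_l(f)|+\eta. \tag{6}$$

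We claim that, with probability at least $1/2$, some $f\in\mathcal L$ and $l\in\{j,k\}$ have $|r_l(f)|>\eta$. This is immediate if it holds for $f=1$. Otherwise $|\tilde\mu_l(1)-1|\le2\eta$. Then $a_l>0$, and $\mu_l=\tilde\mu_l/\tilde\mu_l(1)$ is a probability distribution on cluster $l$. It does not depend on the randomness of $\mathcal L$.

Consider $\mathcal A$ on $(\mu_j+\mu_k)/2$, with an oracle that gives the answers of Section 4.2 when they are valid and exact answers otherwise. With probability at least $1/2$, our estimates are accurate and this run succeeds.

Suppose that on this event $|r_l(f)|\le\eta$ for all $f\in\mathcal L$ and both labels. By (6), $|\mu_l(f)-\nu(f)|\le4\eta<\tau/2$. Inductively, all our answers are valid, so the two runs coincide. Their output $h$ has error at most $1/3$, which gives

$$\mu_j(h=j)-\mu_k(h=j)\ge1/3.$$

This is impossible, since $\mathbf 1[h=j]\in\mathcal L$ and $8\eta<1/3$. The claim follows.

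For such $f$ and $l$, and a suitable sign, (4) shows that

$$\Gamma=\pm\,\omega f\sum_{i<m}\langle\alpha_l,y\rangle^i\,\frac{u_l}{a_l}$$

satisfies $\mathbb E\langle\psi-z,\Gamma\rangle\ge\eta/\Lambda$. It is a linear function of the cell's features, with coefficient norms summing to at most $mN\Lambda^2$. □

### A.3 PROOF OF LEMMA 5.3

*Proof.* Write $e=e_{c(x)}$. By (4), both $(1-\sum_kq_k)^2=\langle e-q,(1-\sum_kq_k)\mathbf 1\rangle$ and $\langle q-e,q\rangle$ have the form $\langle\psi-z,\Gamma\rangle$. In each case $\Gamma$ is affine in $z$, with coefficients of size $N^{O(1)}$. Unless there is an $N^{O(1)}$-correction, we therefore have

$$\mathbb E\big(1-\textstyle\sum_kq_k\big)^2\le\theta^4,\qquad\mathbb E\langle q-e,q\rangle\le\theta.$$

Markov's inequality gives the second condition for being unsettled.

Suppose $\Pr[\Delta>\kappa]\le\kappa$, and let $e_j$ be the vertex nearest to $q(x)$. Where $\Delta\le\kappa$, we have $\langle q-e,q\rangle\ge\mathbf 1[c\ne j]-3\kappa$. Elsewhere, $\langle q-e,q\rangle\ge-1/4$. Thus

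$$\Pr[c\ne j,\ \Delta\le\kappa]\le\theta+\tfrac{13}4\kappa.$$

Since $\|\psi-z\|\le2$, this gives $\mathcal E(z)\le\kappa^2+4(\theta+\frac{17}4\kappa)\le25\kappa$, a contradiction. □

For the next two proofs, let $s(x)$ be the second largest of the numbers $|q_k(x)|$. We will use

$$s\le\theta\ \text{ and }\ \big|1-\textstyle\sum_kq_k\big|\le\theta\quad\Longrightarrow\quad\Delta\le2K\theta. \tag{7}$$

### A.4 PROOF OF PROPOSITION 5.4, PART 1

*Proof.* Call a point *pure* if $\Delta\le2K\theta$. By (4), deleting the ball about a pure point removes every pure point near the same vertex. It removes no point with $\Delta>6N^2\theta=\kappa$.

While pure points form more than half of $W$, the next draw is pure with probability at least $1/2$. At most $K$ such deletions are possible. With probability at least $2^{-K}/(K+1)$, the procedure therefore stops at a set $W$ with $D(W)>\kappa$ in which at most half of the mass is pure. By (7), at least a quarter of $D|_W$ then has $s>\theta$.

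Classify these points by the indices and signs of their two largest coordinates. Subdivide the two magnitudes, which lie in $[\theta,N]$, into intervals of ratio $1+1/(2K+2)$. There are $O(K^4\log^2N)$ classes. One class $U$ has relative mass $\Omega(K^{-4}\log^{-2}N)$ in $W$. On $U$, two labels $l$ satisfy

$$|1-q_l/a_l|\le\frac1{2K+2},\qquad|a_l|\ge\theta.$$

All $K+1$ final draws lie in $U$ with probability $(K\log N)^{-O(K)}$. Condition on this event.

Among any $K+2$ vectors in $\mathbb R^{K+1}$, one is a combination of the others with coefficients in $[-1,1]$: take a linear dependence and solve for a term with the largest coefficient in absolute value. By exchangeability, the cell contains in expectation at least a fraction $1/(K+2)$ of $U$. It thus contains a fraction $1/(2K+4)$ with probability at least $1/(2K+4)$.

On the cell, $\sum_ty_t=1$, so

$$1-q_l/a_l=\sum_ty_t\big(1-\langle u_l,z_t\rangle/a_l\big).$$

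Hence (5) holds with $\|\alpha_l\|_1\le1/2$. □

### A.5 PROOF OF PROPOSITION 5.4, PART 2

*Proof.* The construction is rotation invariant, so we may take $v_k=\sqrt{B_{kk}}\,e_k$. The $k$th coordinate of $z$ is then $\sqrt{B_{kk}}\,q_k$. Let $\rho$ be the distance from $z$ to the nearest coordinate axis. By (7), $\Pr[\rho>\theta/N]\ge\kappa/2$.

**Removing points near the axes.** For a given $R$, place a net of spacing $R/4$ on the axes within the unit ball. It has $N^{O(1)}$ points. By pigeonhole, for some admissible $R$ and some net point, the set $U$ of points within $3R$ of it and with $R<\rho\le2R$ has mass at least $N^{-O(1)}$. Suppose this $R$ is chosen.

Call a point *dense* if its ball of radius $R/2$ has mass at least $\zeta$, and *exceptional* if $\rho\le R/8$.

If at least half of $U$ is dense, then with probability $N^{-O(1)}$ the center $z_0$ is a dense point of $U$ and the first option for $W$ is chosen. Then $D(W)\ge\zeta$, and $W$ has no exceptional point.

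Otherwise, take the second option, with the center drawn from $U$. Put $n=\lfloor1/(4\zeta)\rfloor$. Each non-dense point of $U$ survives the deletions with probability at least $3/4$. So $D(W)\ge D(U)/4$ with probability at least $1/2$.

The exceptional points are covered by the balls of radius $R/4$ about the net. Such a ball is entirely deleted if any draw lands in it. If its mass is $p$, its expected surviving mass is at most $p(1-p)^n\le1/n$. Apply Markov's inequality and take $C_2$ large. In either case, with probability $N^{-O(1)}$,

$$D(W)\ge\zeta,\qquad D|_W(\text{exceptional})\le\tfrac12e^{-2\gamma^2}. \tag{8}$$

Fix such a set $W$. Let $\sigma=R/(8\sqrt K)$ and $\ell=z/\sigma$. Every non-exceptional point has two coordinates with $|\ell_k|\ge1$. On $W$, we have $\ell=z_0/\sigma+H\bar y$ with $\|\bar y\|\le1$. Each coordinate of $\ell$ therefore varies by at most $2H$.

**Two elementary facts.** First, let $F$ be convex on $[0,\infty)$, with $F(0)=0$, slopes at most $A$, and

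$$F(t)\ge t\max(1,A-2H)-\log(4K). \tag{9}$$

For every $w\ge2\log(4K)$, there are $t\in[2w,\,O(w\log(2K))]$ and $M\ge1/2$ such that all slopes of $F$ on $(t-w,t+2w)$ lie in $[M,1.1M]$.

Indeed, the slopes to the right of $w$ are at least $F(w)/w\ge\frac12\max(1,A-2H)$. They increase by a total factor of at most $4H+2$. Among $O(\log(2K))$ consecutive intervals of length $3w$, one has an increase by a factor of at most $1.1$.

Second, suppose $wM\ge2m$ and a random variable $X$ satisfies

$$\log\mathbb Ee^{wX}\le\tfrac54wM,\qquad\log\mathbb Ee^{-wX}\le-\tfrac34wM. \tag{10}$$

Then $Y=X/M-1$ satisfies $\mathbb E|Y|^m\le2^{-m}$.

Indeed, $\mathbb Ee^{wM|Y|}\le2e^{wM/4}$, so Jensen's inequality gives $\mathbb Ee^{2m|Y|}\le2e^{m/2}$. Now use $|Y|^m\le2^{-m}e^{2m|Y|-m}$ and $m\ge2$.

**Concentrating two coordinates.** Set $w_2=4m$. Let $T_2=O(m\log(2K))$ be the upper bound on $t$ in the first fact for $w=w_2$, and set $w_1=10T_2$. Define the convex function

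$$F_1(t)=\max_{j,\pm}\ \log\mathbb E_{D|_W}e^{\pm t\ell_j}.$$

It satisfies (9) with $A=\sup_W\|\ell\|_\infty$. This follows because some signed coordinate is at least $1$ with probability at least $1/(4K)$, and each coordinate varies by at most $2H$.

Apply the first fact with $w_1$ to obtain $t_1$ and $M_1$. For large $C_1$, we have $t_1+T_2\le T$. Let $X_1=\pm\ell_j$ attain $F_1(t_1)$.

Tilting $D|_W$ by $e^{t_1X_1}$ multiplies probabilities by at most $e^{2HT}=e^{2\gamma^2}$. By (8), at least half of the tilted mass is non-exceptional. Hence some $X_2=\pm\ell_k$ with $k\ne j$ is at least $1$ with tilted probability at least $1/(4K)$. Put

$$F(t,t')=\log\mathbb E_{D|_W}e^{tX_1+t'X_2}.$$

The function $t'\mapsto F(t_1,t')-F(t_1,0)$ satisfies (9) with $A=\sup_WX_2$. The first fact, with $w_2$, gives $t_2\le T_2$ and $M_2$. Let

$$\nu^*\propto e^{t_1X_1+t_2X_2}\,D|_W.$$

Under $\nu^*$, the variable $X_2$ satisfies (10) with $w_2,M_2$.

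It remains to check that the second tilt preserves the concentration of $X_1$. Since $t_2\ge\log(4K)$, (9) gives $F(t_1,t_2)\ge F_1(t_1)$. By Hölder's inequality and the maximum in the definition of $F_1$, we have $F(t,t')\le F_1(t+t')$ for $t,t'\ge0$. As $t_2\le w_1/10$,

$$F(t_1+w_1,t_2)-F(t_1,t_2)\le F_1(t_1+w_1+t_2)-F_1(t_1)\le1.21\,w_1M_1,$$

$$F(t_1-w_1,t_2)-F(t_1,t_2)\le F_1(t_1-w_1+t_2)-F_1(t_1)\le-0.9\,w_1M_1.$$

Thus $X_1$ also satisfies (10). For $Y_i=X_i/M_i-1$, we conclude that

$$\nu^*\big(|Y_1|^m+|Y_2|^m\big)\le2\cdot2^{-m}. \tag{11}$$

**Guessing the tilt.** Write $\nu^*\propto e^{\langle\vartheta,\ell\rangle}D|_W$, where $\|\vartheta\|\le T$. Put $\mu=H\vartheta/\gamma$, so that $\|\mu\|\le\gamma$. Consider the auxiliary experiment

$$x\sim\nu^*,\qquad\xi\mid x\sim\mathcal N(\mu+\gamma\bar y(x),\,I).$$

In Bayes' formula, the term $-\gamma\langle\mu,\bar y\rangle$ cancels the tilt $H\langle\vartheta,\bar y\rangle$. The conditional law of $x$ given $\xi$ is therefore

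$$\nu_\xi=Z(\xi)^{-1}\exp\big(\gamma\langle\xi,\bar y\rangle-\tfrac12\gamma^2\|\bar y\|^2\big)\,D|_W.$$

With probability at least $1/2$ in this experiment, all three of the following hold.

- $\nu_\xi(|Y_1|^m+|Y_2|^m)\le8\cdot2^{-m}$. By (11) and Markov's inequality, this fails with probability at most $1/4$.
- $\nu_\xi(\langle\xi,\bar y\rangle>3\gamma)\le1/2$. By the Gaussian tail bound and Markov's inequality, this fails with probability at most $2e^{-\gamma^2/2}$.
- $Z(\xi)\ge e^{-7\gamma^2/2}$. By Jensen's inequality, this holds when $\langle\xi,\mathbb E_{D|_W}\bar y\rangle\ge-3\gamma$, which fails with probability at most $e^{-\gamma^2/2}$.

In the experiment, $\xi$ is a mixture of Gaussians with identity covariance and means of norm at most $2\gamma$. Its density relative to $\mathcal N(0,I)$ has second moment at most $e^{4\gamma^2}$. By Cauchy–Schwarz, the same event has probability at least $\frac14e^{-4\gamma^2}$ for the standard Gaussian used by the algorithm.

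On that event, the cell (3) has mass at least $\frac12\zeta e^{-13\gamma^2/2}$, and both moments under its law are at most $16\cdot2^{-m}\le\tau/20$. For the label $l$ corresponding to $X_i$, we have $Y_i=q_l/a_l-1$ with $|a_l|\ge M_i\sigma\ge\sigma/2$.

Finally, $Y_i$ is affine in $\bar y$, with gradient norm at most $2H$. It has absolute value at most $1$ somewhere on $W$. Its coefficient vector in the chart therefore has $\ell_1$ norm $O(K)$. Since $\gamma^2=O(\sqrt K\log^2K\log N)$ and $O(K)^m=N^{O(\log K)}$, the cell is good with the stated $\Lambda$. □

### A.6 PROOF OF THEOREM 5.5

*Proof.* Take $\Lambda\ge N$ from Proposition 5.4. Choose $S=\Lambda^{O(1)}$ large enough for Lemmas 5.2 and 5.3, and put $\delta=S^{-4}/2\le\kappa$.

Run $2S^4$ rounds. In each, draw $O(\Lambda\log S)$ cells and apply Lemma 5.1 with accuracy $\delta$. The successful constructions above condition only on sets or weights of mass at least $1/\Lambda$, so a rejection-sampling limit of $\Lambda^{O(1)}$ steps suffices. All failure probabilities can be made small enough to sum to at most $0.02$.

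If $\mathcal E(z)>25\kappa$, Lemmas 5.2 and 5.3 and Proposition 5.4 show that the round's features contain an $S$-correction $\Gamma$. Then

$$\mathbb E\|\psi-z-S^{-3}\Gamma\|^2\le\mathcal E(z)-2S^{-4}+S^{-4}.$$

This competitor is feasible in (2), so the round decreases $\mathcal E$ by at least $\delta$. In any round, $\mathcal E$ increases by at most $\delta$, since $z$ is among the features. Initially $\mathcal E\le1$. The final value is therefore at most $26\kappa$.

Distinct $v_k$ are at distance at least $\sqrt{2\lambda}$. The set where $\|z-\psi\|>\sqrt\lambda/4$ has mass at most $416\kappa/\lambda$. With probability at least $0.98$, the final sample avoids this set and meets every cluster of mass at least $\epsilon/(2K)$. There is then exactly one prototype for each cluster met, and the error is at most $\epsilon/2+416\kappa/\lambda\le\epsilon$.

A cell has $N^{O(1)}\binom{K+m}{m-1}$ features. The binomial coefficient is at most both $m^{K+1}$ and $(K+2)^m$, so it is $\Lambda^{O(1)}$ for either kind of cell. A hull chart is found by linear programming in $K^{O(K)}$ operations. Each round evaluates the preceding representation once, so evaluation costs add across rounds. The total cost is $\Lambda^{O(1)}$. For hull cells, use $(\log N)^{O(K)}\le K^{O(K)}N$. □

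### A.7 PROOF OF COROLLARY 5.6

*Proof.* Finite sets with disjoint convex hulls are strictly separated by a hyperplane. Halfspaces on $b$-bit integer vectors are learnable under every distribution by statistical queries, with time and inverse tolerance $\operatorname{poly}(d,b)$ at constant error (Blum et al., 1998; Dunagan & Vempala, 2008). This gives (L). The regions of an affine argmax, with ties broken by index, are disjoint and convex.

For the hierarchy, recover the leaves to error $\lambda\epsilon/100$. Average the grades between each pair of recovered leaves. With polynomially many further pairs, this estimates every entry of $B$ within $\lambda/5$. Equal entries then differ by at most $2\lambda/5$, and unequal entries by at least $3\lambda/5$. This identifies the order of the entries and hence the nested partitions.

For noiseless grades, the top grade occurs with probability at least $1/K$, so a small sample identifies it. Replacing $g$ by the indicator of that grade gives $B=I$ for the leaf-recovery step. □

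### A.8 PROOF OF THEOREM 5.7

*Proof.* A sign matrix of rank $r$ has at most $2^r$ distinct rows and at most $2^r$ distinct columns. Thus $\delta\ge4^{-r}$. Put $n=\lfloor\delta^{-1/8}\rfloor$. Then $\log n=O(r)$, and $n$ exceeds any required fixed power of $r$ if $C$ is large.

**Row weights with a common relation.** Let $G$ be the average of $a\otimes a$ over the rows $a$. The probability vectors $w$ satisfying $\sum_aw_a\,a\otimes a=G$ form a polytope. Its vertices have support at most $r^2$. The uniform vector is a mixture of vertices, so there is a random vertex $w$ whose expectation is uniform.

Call a row *active* if $w_a\ge1/n$, and put

$$\chi(w)=\Big(\sum_{a\text{ active}}\sqrt{w_a}\Big)^{-2}\in(0,2].$$

Some interval $(\chi_0-2/n,\chi_0]\subseteq(0,2]$ contains $\chi(w)$ with probability at least $1/n$. Condition on it. By Markov's inequality, a set containing a fraction $p$ of the rows then contains an active row with probability at most $n^2p$.

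Draw $n$ independent vectors $w^1,\dots,w^n$ from this conditional law. Draw also $n$ independent uniform columns, which form the domain.

Independently for each $s$ and each domain point $x$, choose an active row $a$ of $w^s$ with probability $\sqrt{\chi(w^s)w^s_a}$. The label $c_s(x)$ consists of the index of $a$ among the active rows, the sign $a(x)$, and a fair coin. There are at most $4r^2$ labels. We show that this random family has both properties with positive probability.

**No large common rectangles.** Put $n_0=4r^2$. We claim that, with probability at least $0.99$, there are no $n_0$ domain points and $n_0$ indices $s$ such that each $w^s$ has an active row equal to one common sign on all these points.

Given such a configuration, take all original columns in the affine hull of its points, and all rows equal to that sign on them. This constant rectangle is determined by the sign and $r+1$ columns. There are at most $2^{r(r+1)+1}$ possibilities.

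One of its sides has density at most $\sqrt\delta\le n^{-4}$. The probability that $n_0$ of the corresponding draws hit that side is at most $(n\cdot n^{-2})^{n_0}\le2^{-n_0}$. A union bound proves the claim.

**Learning from labels.** Let $\eta=1/(100Kn_0)$. Queries to dyadic intervals of the domain find a set $V$ that contains every point of mass at least $\eta$ and no point of mass below $\eta/2$. Further queries find the labels on $V$.

If the mass outside $V$ is certified to be at most $1/3$, these labels suffice. Otherwise, find a label with mass at least $1/(5K)$ outside $V$. Let $b$ be its sign and $\mu$ its conditional law outside $V$. Every atom of $\mu$ is at most $1/(20n_0)$.

Choose $r$ rows of maximal volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$. Estimating their means therefore estimates $\mu(a\ne b)$ for all rows within $1/(8n_0)$.

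Keep each $s$ that has an active row whose estimate is at most $1/(8n_0)$. The true index is kept. If $n_0$ indices were kept, their rows would all equal $b$ on a set of $\mu$-mass at least $3/4$. That set has more than $n_0$ points, contradicting the claim. Finally, query the error of each remaining $c_s$ and return the best. The number of queries and the inverse tolerance are $r^{O(1)}$.

**Learning from pairs.** Let $g_s(x,x')=\mathbf 1[c_s(x)=c_s(x')]$ and $\bar g=\frac14\chi_0(1+G)\in[0,1]$. Over the random labels, for distinct domain points,

$$\mathbb E\,g_s(x,x')=\frac{\chi(w^s)}4\sum_{a\text{ active}}w_a^s\big(1+a(x)a(x')\big)=\bar g(x,x')+O(r^2/n).$$

Use the inner product given by uniform pairs. For $s\ne s'$, the quantity $\langle g_s-\bar g,\,g_{s'}-\bar g\rangle$ has mean $O(r^2/n)$. Changing the labels of one point changes it by $O(1/n)$. By McDiarmid's inequality and a union bound, all these quantities have absolute value at most $n^{-1/3}$ with probability at least $0.99$.

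The fair coins also make two concepts agree at each point with probability at most $1/2$, under any fixed permutation. By Hoeffding's inequality and a union bound over pairs and permutations, all concepts have mutual clustering distance at least $0.4$ with probability at least $0.99$. Fix a family with all these properties.

Suppose $Q<n^{1/7}$. Write a query as $\phi_0(x,x')+g\,\phi_1(x,x')$, where $|\phi_1|\le2$. Answer it with $\bar g$ in place of $g$. If this answer is invalid for $t$ concepts, then Cauchy–Schwarz, applied to a signed sum of the functions $g_s-\bar g$, gives

$$t/Q\le2\sqrt{t+t^2n^{-1/3}}.$$

Hence $t\le8Q^2$.

Let the oracle give these answers whenever they are valid. For fixed internal randomness, the algorithm then has the same transcript on all but $8Q^3$ concepts. Its output is within $1/10$ of at most one of them. Its average success probability is at most $(8Q^3+1)/n<2/3$, a contradiction. Therefore $Q\ge n^{1/7}\ge\delta^{-1/60}$. □

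### A.9 PROOF OF COROLLARY 5.8

*Proof.* The $\pm1$-valued function

$$f(y)=\tfrac12(y_1y_2+y_2y_3+y_3y_4-y_1y_4)$$

has degree $2$ and remains nonconstant after any two variables are fixed. Its $l$-fold composition $f_l$ has $p=4^l$ variables and degree at most $2^l$. By induction, making it constant requires fixing at least $3^l$ variables.

Put $b=10l$ and consider the matrix

$$f_l\big((-1)^{\langle x_1,y_1\rangle},\dots,(-1)^{\langle x_p,y_p\rangle}\big),\qquad x_i,y_i\in\mathbb F_2^b.$$

Its rank is at most $(1+p2^b)^{2^l}=2^{O(l2^l)}$.

Let $(X,Y)$ be uniform on a constant rectangle of density $2^{-h}$. Choose a maximal set $I$ of blocks for which some value of $(X_I,Y_I)$ has probability at least $2^{-1.8b|I|}$. No value has probability above $2^{h-2b|I|}$, so $|I|\le5h/b$.

Condition on that value. Then $X$ and $Y$ remain independent. By maximality, for every nonempty $J$ disjoint from $I$, all values of $(X_J,Y_J)$ have probability below $2^{-1.8b|J|}$. The Hadamard matrix on these blocks has norm $2^{b|J|/2}$, so

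$$\big|\mathbb E(-1)^{\langle X_J,Y_J\rangle}\big|\le2^{-0.4b|J|}=p^{-2|J|}.$$

These Fourier coefficients sum in absolute value to less than $1$. Every sign pattern therefore occurs outside $I$. Since the rectangle is constant, $|I|\ge3^l$, and so $h\ge2l\,3^l$.

For large $l$, this gives $\log(1/\delta)\ge(\log r)^{3/2}$, and $r\to\infty$ because $\delta\ge4^{-r}$. Theorem 5.7 proves the first assertion.

For the second, a quasi-polynomial bound on pair-query cost would, by Theorem 5.7, give every sign matrix of rank $r$ a constant submatrix of density $\exp(-(\log r)^{O(1)})$. Nisan & Wigderson (1995) proved that this statement implies the log-rank conjecture, namely that deterministic communication complexity is at most $(\log r)^{O(1)}$. □
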